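# A Sharp Smoothness Threshold for Unbiased Differentially Private Nash Equilibrium Seeking on Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when distributed Nash equilibrium seeking can be exact in expectation under a finite cumulative privacy budget. The games are unconstrained and strongly monotone, their pseudo-gradients obey uniform Hölder bounds of order $s\ge1$, and the adversary sees every message. An $\epsilon$-differentially private algorithm with zero bias and uniformly bounded mean-square error exists if and only if $s>D-(d_1+d_2)/2$. Here $D$ is the total decision dimension and $d_1,d_2$ are the two smallest individual dimensions. The algorithm runs on every strongly connected directed graph, and the converse covers arbitrary interactive algorithms of unlimited duration. The same threshold decides whether equilibria that are uniformly completely mixed can be sampled exactly with some finite budget.

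## I. Introduction

In distributed Nash equilibrium (NE) seeking, each player knows only its own cost function and learns about the others through messages from its neighbors [1]. These messages can expose the cost functions. Differential privacy (DP) [2] limits the exposure, and the basic question is how much exactness survives when one finite budget must cover the whole execution.

Several private methods reach a neighborhood of the NE [3]–[5], and [6] gives algorithms and lower bounds for polymatrix games. Wang and Başar [7] set a stronger goal: exact convergence in general games on directed graphs, with a finite budget that protects an arbitrary change of one cost function. Almost sure exactness is incompatible with that protection (Remark 1 below).

For average consensus, Nozari, Tallapragada and Cortés [8] proved the analogous obstruction and then achieved exactness *in expectation*. This property matters because zero-mean errors cancel when results from many instances are pooled, whereas bias does not. Their construction uses linearity. Recent debiasing methods [9], [10] treat nonlinear functions of finitely many noisy statistics. The NE of a general game, however, depends nonlinearly on entire cost functions held by different players.

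In this paper we settle exactness in expectation for strongly monotone games on $\mathbb R^D$ with Hölder bounds of order $s\ge1$. Order the decision dimensions as $d_1\le\dots\le d_m$ and put
$$s^*\triangleq D-\frac{d_1+d_2}{2}.$$

- If $s>s^*$, then for every $\epsilon>0$ there is an $\epsilon$-DP algorithm whose output has mean exactly the NE and bounded mean-square error (Theorems 1 and 2). As the size of the protected change tends to zero, this error is asymptotically that of a single Laplace perturbation of the pseudo-gradient. Uniformly completely mixed equilibria can also be sampled exactly with a finite budget (Theorem 3).
- If $s\le s^*$, no algorithm with a finite pure-DP budget has zero bias and uniformly bounded mean-square error, however small the protected change (Theorem 4). Since $s^*\ge1$, the Lipschitz condition used in [7] never suffices. For $1<s<s^*$ we find the optimal order of the bias, and of the variance needed for zero bias under $(\epsilon,\delta)$-DP.

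For $m$ players with scalar decisions the threshold is $m-1$. It is caused by decentralization: a trusted coordinator could add Laplace noise to the NE for any $s$. This distinguishes it from the centralized bias–privacy tradeoffs of [11].

Several ingredients come from earlier work. The product form of transcript probabilities is standard in multiparty DP [12]. We use Varopoulos's tensor algebra [13], whose norm also appears in communication complexity [14]. Sampling one term of a telescoping series is the debiasing device of [15]. Lemma 3 is a Grothendieck-type inequality related to Blei's [16], proved with the exponential argument of Bohnenblust and Karlin [17]. The converse uses the classical $L^2$ smoothing of the Radon transform. Dimension-dependent smoothness thresholds for a linear factorization problem appear in [18].

**Notations:** $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm, $J\phi$ the Jacobian of $\phi$, and $\mathrm i$ the imaginary unit. $\mathrm{Lap}(\nu)$ is Laplace noise of variance $2\nu^2$, drawn independently for each coordinate and each use. The letter $C$ denotes positive constants that depend only on the class of games. From Section V on they may also depend on $\epsilon$, and in Section VII on $\Delta$.

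## II. Problem Formulation and Preliminaries

### A. On Networked Nash Games

There are $m\ge2$ players. Player $i$ chooses $x_i\in\mathbb R^{d_i}$ to minimize $f_i(x_i,x_{-i})$. Write $D=\sum_id_i$, $F_i=\nabla_{x_i}f_i$ and $\phi=(F_1,\dots,F_m)$.

Fix public constants $s\ge1$ and $0<\mu<1<K$. Any pair $0<\mu<K$ can be brought to this form by rescaling the costs. Let $r$ be the largest integer strictly below $s$. Let $\mathcal F_i(H)$ be the set of maps $F_i:\mathbb R^D\to\mathbb R^{d_i}$ such that:

- $|F_i(0)|\le H$, and $F_i$ is $K$-Lipschitz in $x$ and $\mu$-strongly monotone in $x_i$;
- $F_i\in C^r$, with $|\partial^\alpha F_i|\le K$ for $2\le|\alpha|\le r$;
- $|\partial^\alpha F_i(x)-\partial^\alpha F_i(y)|\le K|x-y|^{s-r}$ for $|\alpha|=r$.

**Assumption 1.** Each $F_i$ belongs to $\mathcal F_i(K)$, and $\langle\phi(x)-\phi(y),x-y\rangle\ge\mu|x-y|^2$ for all $x,y$.

Call this class of games $\mathcal G_s$. The NE $x^*$ is the unique zero of $\phi$. The map $\phi$ is $L$-Lipschitz with $L=\sqrt mK$, and $|x^*|\le R\triangleq L/\mu$.

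**Assumption 2.** The directed communication graph is strongly connected.

A player can therefore *broadcast* a value in $m-1$ rounds of relaying. No balance condition is needed.

### B. On Differential Privacy

In an *algorithm*, the players hold independent private random seeds and send a finite or infinite sequence $\mathcal O$ of messages in a fixed order. Messages lie in standard Borel spaces and may be empty. Each is a measurable function of the sender's cost, its seed and earlier messages.

Player $i$ outputs $Y_i\in\mathbb R^{d_i}$, a measurable function of its cost, its seed and $\mathcal O$. For instance, $Y_i$ may be the limit of its decision iterates. Put $Y=(Y_1,\dots,Y_m)$. Our lower bounds allow every player to read every message.

**Definition 1.** Let $\Delta\in(0,\infty]$. Two games in $\mathcal G_s$ are *adjacent* if they differ only in one cost $f_i$ and $\sup_x\|F_i(x)-F_i'(x)\|_1\le\Delta$.

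The choice $\Delta=\infty$ allows any change of one cost within the class, as in [7].

**Definition 2.** An algorithm is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal O\in E)\le e^\epsilon\,\mathbb P'(\mathcal O\in E)+\delta$ for all adjacent games and all measurable $E$. It is $\epsilon$-DP if this holds with $\delta=0$.

**Definition 3.** An algorithm has *bias* at most $\beta$ and *error* at most $\sigma$ if $|\mathbb EY-x^*|\le\beta$ and $\mathbb E|Y-x^*|^2\le\sigma^2$ for every game in $\mathcal G_s$. It is *unbiased* if this holds with $\beta=0$ and some finite $\sigma$.

**Lemma 1.** Every algorithm has the following properties.

1. The conditional law of $Y_i$ given $\mathcal O$ has a version that depends on the game only through $f_i$.
2. Let games be measurably indexed by $u\in\prod_iU_i$, with $f_i$ depending only on $u_i$. Let $\mathbb P_u$ be the law of $\mathcal O$, and fix $u^0$. There are measurable $\rho_i(\mathcal O,u_i)\ge0$, with $\rho_i(\cdot,u_i^0)=1$, such that the absolutely continuous part of $\mathbb P_u$ with respect to $\mathbb P_{u^0}$ has density $\prod_i\rho_i$.

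*Proof.* Each message conditions only its sender's seed. By induction, given the first $k$ messages the seeds are independent, and the law of seed $i$ depends on the game only through $f_i$. By martingale convergence these laws converge weakly, almost surely, to the conditional law given $\mathcal O$. This proves 1).

The conditional law of each message likewise depends only on its sender's cost and the past. For a message of player $i$, take a jointly measurable density of the absolutely continuous part of this law under $u_i$ relative to $u_i^0$. Let $\rho_i^k$ be the product of these densities over player $i$'s messages among the first $k$. It is a nonnegative $\mathbb P_{u^0}$-supermartingale; call its limit $\rho_i$. The density for the first $k$ messages is $\prod_i\rho_i^k$. Densities of absolutely continuous parts along a filtration converge almost surely to the density on the limiting $\sigma$-field (the Andersen–Jessen theorem). This proves 2). ∎

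**Remark 1.** Take adjacent games that differ in $f_2$ and have different values of $x_1^*$. If $Y=x^*$ almost surely in both, then Lemma 1 recovers $x_1^*$ from $\mathcal O$ and the common cost $f_1$. The two laws of $\mathcal O$ are then mutually singular, so no finite budget is possible. This is the obstruction of [8]. Theorem 2 of [7] additionally assumes a bounded pseudo-gradient, which no strongly monotone game on $\mathbb R^D$ has.

## III. An Unbiased Differentially-Private NE Seeking Algorithm

Put $H=K(1+R)$ and $\mathcal F_i=\mathcal F_i(H)$, with the topology of locally uniform convergence. By Arzelà–Ascoli, $\mathcal F_i$ is compact and metrizable, and convergence in it implies locally uniform convergence of derivatives up to order $r$. Let $\mathcal M$ be the set of $\mu$-strongly monotone maps in $\prod_i\mathcal F_i$. It contains $\phi(c+\cdot)$ whenever the game is in $\mathcal G_s$ and $|c|\le R$. We identify a game with its map $\phi$ when convenient.

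For $s>s^*$, Section IV constructs a matrix function
$$A(\phi)=\sum_{\ell\ge1}\pi_\ell A_\ell\prod_{i=1}^ma_{i\ell}(F_i)\tag{1}$$
such that
$$x^*(\phi)=-A(\phi)\,\phi(0)\qquad\text{for all }\phi\in\mathcal M.\tag{2}$$
Here $\pi$ is a probability vector, the matrices $A_\ell$ are uniformly bounded, and each $a_{i\ell}:\mathcal F_i\to[-1,1]$ is continuous. All of these depend only on the class of games. Identity (2) is a Newton-like step with no remainder, and each factor in (1) can be evaluated by one player alone.

Given an integer $N\ge1$, set
$$\bar\Delta=\min\{\Delta,2\sqrt DH\},\quad \epsilon_0=\frac{\epsilon}{3N^{1/4}},\quad \nu=\frac{\bar\Delta}{\epsilon-2\epsilon_0},\quad q=\sqrt{1-\frac{\mu^2}{L^2}}.$$
Let $k_0\ge1$ be the least integer with $q^{k_0}R\le\bar\Delta$, and put
$$\nu_k=\frac{\bar\Delta\,q^{-(k_0-1-k)/2}}{\epsilon_0(1-\sqrt q)}.$$
Let $\Delta_{i\ell}\le2$ be the supremum of $|a_{i\ell}(F)-a_{i\ell}(F')|$ over $F,F'\in\mathcal F_i$ with $\sup_x\|F(x)-F'(x)\|_1\le\Delta$. Define
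$$v(N,\Delta)=\sum_\ell\pi_\ell\prod_i\big(1+2N^2\Delta_{i\ell}^2/\epsilon_0^2\big).$$
Choose $N$ as the largest positive integer $N\le1/\Delta$ with $v(N,\Delta)\le2$. If there is none, take $N=1$.

---

**Algorithm 1: Unbiased private NE seeking**

1. Set $c^0=0$. For $k=0,\dots,k_0-1$, player $i$ broadcasts $F_i(c^k)+\zeta_i^k$ with $\zeta_i^k\sim\mathrm{Lap}(\nu_k)$. All players obtain $c^{k+1}$ by projecting $c^k-\mu L^{-2}(\phi(c^k)+\zeta^k)$ onto $\{|x|\le R\}$. Put $c=c^{k_0}$.
2. Player $i$ broadcasts $F_i(c)+\zeta_i$ with $\zeta_i\sim\mathrm{Lap}(\nu)$.
3. Player 1 draws $\ell_1,\dots,\ell_N$ independently from $\pi$ and broadcasts them. For each $n\le N$, player $i$ broadcasts
$$\hat a_{in}=a_{i\ell_n}\big(F_i(c+\cdot)\big)+\mathrm{Lap}(N\Delta_{i\ell_n}/\epsilon_0).$$
4. All players compute
$$\hat A=\frac1N\sum_{n=1}^NA_{\ell_n}\prod_i\hat a_{in},\qquad Y=c-\hat A\,(\phi(c)+\zeta).$$

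---

The algorithm stops after at most $(k_0+3)(m-1)$ rounds.

## IV. A General Representation Result

Let $V$ be the space of functions on $\prod_i\mathcal F_i$ of the form $S=\sum_\ell c_\ell\prod_ia_{i\ell}(F_i)$, with continuous complex factors of modulus at most one and $\sum_\ell|c_\ell|<\infty$. The norm $\|S\|_V$ is the infimum of $\sum_\ell|c_\ell|$. This is a commutative unital Banach algebra of continuous functions, and its norm dominates the supremum norm.

Vectors and matrices are treated entrywise. For a set $E$ of maps, put
$$\|S\|_E=\inf\{\|S'\|_V:S'=S\text{ on }E\}.$$
Splitting factors into real and imaginary parts writes the real part of any $S\in V$ in the form (1), with coefficients bounded by $C\|S\|_V$. All $V$-valued integrals below have continuous integrands and are Bochner integrals.

**Lemma 2.** Let $P=(P_1(F_1),\dots,P_m(F_m))$, where each $P_i$ is continuous with values in a Euclidean space. If $\Psi(p)=\int\hat\Psi(\xi)e^{\mathrm i\langle\xi,p\rangle}d\xi$ with $\hat\Psi\in L^1$, then $\|\Psi(P)\|_V\le\|\hat\Psi\|_{L^1}$. In particular, every smooth function of $P$ lies in $V$.

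*Proof.* Each $e^{\mathrm i\langle\xi,P\rangle}$ is a product of one-player factors of modulus one. For the last claim, cut the function off outside the compact range of $P$. ∎

**Lemma 3.** Let $c$ range over a finite set. Let $u_{ic}:\mathcal F_i\to\mathbb C$ be continuous, with $|u_{ic}|\le1$ and $\sum_c|u_{ic}|\le n_i$ pointwise, where $n_1\ge\dots\ge n_m>0$. Then
$$\Big\|\sum_c\prod_iu_{ic}\Big\|_V\le C\sqrt{n_1n_2},$$
where $C$ depends only on $m$.

*Proof.* Splitting each factor into four nonnegative parts, we may assume $0\le u_{ic}\le1$. We use two facts.

(a) If $\|z\|_V\le1$ and $t\ge0$, then $\|e^{t(z-1)}\|_V\le1$, by the power series. The same bound follows for $\exp(t\sum_j(z_j-1))$ when all $\|z_j\|_V\le1$.

(b) Suppose $\|e^{twX}\|_V\le e^{Ct}$ for all $t\ge0$ and all $w$ in a fixed finite set whose nonnegative combinations cover $\mathbb C$. Then $\|X\|_V\le C'$. Indeed, the entire function $w\mapsto e^{wX}$ is bounded by a constant on the unit circle, and Cauchy's estimate bounds its derivative at zero.

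Let $\omega=e^{2\pi\mathrm i/3}$. Since $|1+\omega|=1$, we have $|1+w_iu_{ic}|\le1$ for $w_i\in\{\omega,\bar\omega\}$. Write $w^I=\prod_{i\in I}w_i$.

First suppose $n_1=n_2$. We bound $X_I=n_2^{-1}\sum_c\prod_{i\in I}u_{ic}$ by induction on $|I|$. For $|I|=1$ its norm is at most one. For $|I|\ge2$, fact (a) applies to
$$n_2^{-1}\sum_c\Big(\prod_{i\in I}(1+w_iu_{ic})-1\Big)=\sum_{\emptyset\ne I'\subseteq I}w^{I'}X_{I'}.$$
The terms with $I'\ne I$ are bounded by induction, so $\|\exp(tw^IX_I)\|_V\le e^{Ct}$. As the $w_i$ vary, $w^I$ takes all three cube roots of unity. Fact (b) gives $\|X_I\|_V\le C$.

In general, put $\tau=\sqrt{n_2/n_1}$ and $v_c=1-\sqrt{1-\tau^2u_{1c}^2}$. Then $\sum_cv_c\le\tau^2n_1=n_2$, and $z_c^\pm=1-v_c\pm\mathrm i\tau u_{1c}$ has modulus one. For nonempty $I\subseteq\{2,\dots,m\}$ let
$$X_I'=\tau n_2^{-1}\sum_cu_{1c}\prod_{i\in I}u_{ic}.$$
Fact (a) applies to
$$n_2^{-1}\sum_c\Big[\Big(z_c^\pm\prod_{i\in I}(1+w_iu_{ic})-1\Big)+(z_c^\mp-1)\Big]=S\pm\mathrm i\sum_{\emptyset\ne I'\subseteq I}w^{I'}X'_{I'}.$$
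Here $S$ collects the terms without a factor $\mathrm i\tau u_{1c}$. It is bounded by the first case, with $v_c$ in place of $u_{1c}$. The numbers $\pm\mathrm iw^I$ include $\pm\mathrm i\omega$ and $\pm\mathrm i\bar\omega$. Induction and (b) therefore give $\|X_I'\|_V\le C$. Take $I=\{2,\dots,m\}$ and note that $n_2/\tau=\sqrt{n_1n_2}$. ∎

For the rest of this section let $s>1$. We next approximate the NE by zeros of Taylor polynomials.

In the space of polynomial maps $\mathbb R^D\to\mathbb R^D$ of degree at most $r$, let $\mathcal K$ be the compact set of $\mu$-strongly monotone, $L$-Lipschitz affine maps $P$ with $|P(0)|\le1$. By the implicit function theorem and compactness, $\mathcal K$ has a compact neighborhood $\mathcal N$ with the following property. Each $P\in\mathcal N$ is strictly monotone on $\{|z|\le4/\mu\}$ and has exactly one zero $Z(P)$ there, with $|Z(P)|\le2/\mu$. Moreover, $Z$ extends to a smooth compactly supported function of $P$.

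Let $T_c\phi$ be the Taylor polynomial of degree $r$ at $c$. For $0<h\le1$ and $|b|\le2/\mu$, define
$$P_c(z)=h^{-1}T_c\phi(c+hz),\qquad Q_{c,b}(z)=h^{-1}T_{c+hb}\phi(c+hz).$$
Block $i$ of each depends only on $F_i$. Both are within $Ch^{s-1}$ of $h^{-1}\phi(c+hz)$ on the unit ball, so their coefficients satisfy
$$|P_c-Q_{c,b}|\le Ch^{s-1}\quad\text{on all of }\textstyle\prod_i\mathcal F_i.\tag{3}$$
If $\phi\in\mathcal M$ and $|\phi(c)|\le h$, then $P_c$ is within $Ch$ of $\mathcal K$. Fix $h_0\le1$ so small that, in this situation, $P_c$, $P_c-P_c(0)$ and $Q_{c,b}$ lie in $\mathcal N$ for all $h\le h_0$.

Put $y_h(c)=c+hZ(P_c)$. When $|\phi(c)|\le h$, this is a zero of $T_c\phi$ within $2h/\mu$ of $c$. Thus $|\phi(y_h(c))|\le Ch^s$, and $|y_h(c)-x^*|\le Ch^s$.

Let $\gamma$ be a smooth probability density supported in the unit ball. Define
$$w_h(c)=h^{-D}\gamma(\phi(c)/h)\det J\phi(c),\qquad \bar x_h=\int w_h(c)\,y_h(c)\,dc.$$
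Each $\phi\in\mathcal M$ is a $C^1$ diffeomorphism of $\mathbb R^D$ with positive Jacobian determinant. Hence $w_h$ is a probability density, and
$$|\bar x_h-x^*|\le Ch^s.\tag{4}$$

Write $\mathcal M_t=\{\phi\in\mathcal M:|\phi(0)|\le t\}$, so that $\mathcal M=\mathcal M_{\sqrt mH}$. Fix a smooth radial cutoff $0\le\vartheta\le1$ that equals one for $|p|\le1/2$ and zero for $|p|\ge1$.

**Proposition 1.** Let $s>1$, $h\le h_0$ and $t\ge h$. Then $\|\bar x_{h_0}\|_{\mathcal M}\le C$, and
$$\|\bar x_{h/2}-y_h(0)\|_{\mathcal M_h}\le Ch^s,\tag{5}$$
$$\|\bar x_{h/2}-\bar x_h\|_{\mathcal M_t}\le Ch^s(t/h)^{s^*}.\tag{6}$$

*Proof.* Put $\Omega(P)=\gamma(P(0))\det JP(0)$ and $\Omega_b(Q)=2^D\gamma(2Q(b))\det JQ(b)$. Then
$$w_h(c)=h^{-D}\Omega(P_c),\qquad w_{h/2}(c+hb)=h^{-D}\Omega_b(Q_{c,b}).$$
On $\mathcal M_t$, strong monotonicity shows that $w_h(c)\ne0$ implies $|c|\le2t/\mu$. The bound on $\bar x_{h_0}$ now follows from Lemma 2.

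*Part I: One cell.* Suppose $|\phi(c)|\le h$ and $|\phi(c+hb)|\le h/2$. Then $|b|\le3/(2\mu)$. The point $y_{h/2}(c+hb)$ is a zero of $T_{c+hb}\phi$ within $4h/\mu$ of $c$, so it equals $c+hZ(Q_{c,b})$. Therefore
$$\bar x_{h/2}-y_h(c)=h\int_{|b|\le2/\mu}\Psi_b(P_c,Q_{c,b})\,db\qquad\text{if }|\phi(c)|\le h.\tag{7}$$
Here $\Psi_b(P,Q)$ is $\Omega_b(Q)(Z(Q)-Z(P))$ times a fixed smooth compactly supported cutoff equal to one on $\mathcal N\times\mathcal N$.

Since $\Psi_b(P,P)=0$, Fourier inversion gives
$$\Psi_b(P,Q)=\iint\hat\Psi_b(\xi,\xi')\,e^{\mathrm i\langle\xi+\xi',P\rangle}\big(e^{\mathrm i\langle\xi',Q-P\rangle}-1\big)\,d\xi\,d\xi'.\tag{8}$$
The last bracket telescopes over the players as
$$\sum_{j=1}^m\big(e^{\mathrm i\langle\xi_j',Q_j-P_j\rangle}-1\big)\prod_{i<j}e^{\mathrm i\langle\xi_i',Q_i-P_i\rangle}.$$
Each resulting term is a product of one-player factors. By (3), one factor is bounded by $C|\xi'|h^{s-1}$, and the others have modulus one. Also $\iint|\xi'||\hat\Psi_b|\le C$ uniformly in $b$. Taking $c=0$ in (7) proves (5).

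*Part II: All cells.* Integrating (7) against $w_h$ gives
$$\bar x_{h/2}-\bar x_h=h\int_{[0,1]^D}\int_{|b|\le2/\mu}\sum_c\Omega(P_c)\Psi_b(P_c,Q_{c,b})\,db\,da,$$
where $c=h(\ell+a)$ with $\ell\in\mathbb Z^D$. On $\mathcal M_t$ we may restrict to $|\ell|\le2t/(\mu h)+\sqrt D$. We may also multiply each summand by $\prod_i\vartheta(F_i(c)/2h)$, which equals one whenever $\Omega(P_c)\ne0$.

There are at most $C(t/h)^{D-d_i}$ values of $c_{-i}$ in the sum. Fix one of them. By strong monotonicity in $x_i$, the values of $c_i$ with $|F_i(c)|\le2h$ lie within $4h/\mu$ of one another. So for every $F_i\in\mathcal F_i$,
$$\sum_c\vartheta(F_i(c)/2h)\le n_i\triangleq C(t/h)^{D-d_i}.$$

Expand $\Omega(P)\Psi_b(P,Q)$ as in (8); its Fourier transform does not depend on $c$. For fixed $a,b,\xi,\xi',j$, Lemma 3 bounds the sum over $c$ by $C|\xi'|h^{s-1}\sqrt{n_1n_2}$. Since $\sqrt{n_1n_2}=C(t/h)^{s^*}$, integration proves (6). ∎

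**Proposition 2.** If $s>s^*$, then $\|x^*\|_{\mathcal M}<\infty$, and there is a matrix function of the form (1) that satisfies (2). Moreover, $A(\phi)=J\phi(0)^{-1}$ whenever $\phi\in\mathcal M$ and $\phi(0)=0$.

*Proof.* Let $h_n=2^{-n}h_0$. Because $s>s^*$, the bounds (6) are summable over dyadic scales. Together with (4), they give $\|x^*\|_{\mathcal M}<\infty$.

Put $y^\circ=y_{h_0}(0)$. By uniqueness of the zero, $y_{h_n}(0)=y^\circ$ on $\mathcal M_{h_n}$. Add (5) at $h=h_n$ to (6) at $t=h_n$ and $h=h_{n+1},h_{n+2},\dots$. This gives
$$\|x^*-y^\circ\|_{\mathcal M_{h_n}}\le Ch_n^s.\tag{9}$$

Write $p=\phi(0)$. For $p\ne0$,
$$x^*=\big(1-\vartheta(p/h_0)\big)x^*+\vartheta(p/h_0)y^\circ+\sum_{n\ge0}\big(\vartheta(p/h_n)-\vartheta(2p/h_n)\big)(x^*-y^\circ).$$
We express each of the three parts on $\mathcal M$ as a matrix in $V$ applied to $p$.

For the first part, use the matrix $x^*(1-\vartheta(p/h_0))p^T/|p|^2$. The factor multiplying $x^*$ is smooth in $p$, so Lemma 2 applies.

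For the second, let $P=P_0$ at scale $h_0$, so that $p=h_0P(0)$. Where $\vartheta(p/h_0)\ne0$ we have $Z(P-P(0))=0$. Integrating the derivative of $Z$ along the segment from $P-P(0)$ to $P$ writes $y^\circ=h_0Z(P)$ as a smooth matrix function of $P$ applied to $p$. Lemma 2 applies again.

For the third, $\Gamma(p)=(\vartheta(p)-\vartheta(2p))p/|p|^2$ is smooth and supported in the unit ball. The $n$th term is
$$h_n^{-1}(x^*-y^\circ)\,\Gamma(p/h_n)^T\,p.$$
Its matrix vanishes outside $\mathcal M_{h_n}$. By (9) and Lemma 2, its norm on $\mathcal M$ is at most $Ch_n^{s-1}$. These bounds are summable because $s>1$.

Let $-A$ be the real part of the sum of these matrices. Then (2) holds for $p\ne0$, and it is trivial for $p=0$. Finally, if $\phi(0)=0$, apply (2) to $\phi+tz$ for a fixed vector $z$. Divide by $t$ and let $t\to0$. Continuity of $A$ gives $A(\phi)z=J\phi(0)^{-1}z$. ∎

## V. Accuracy Analysis for Algorithm 1

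**Theorem 1.** Let Assumptions 1 and 2 hold with $s>s^*$. For every $\epsilon>0$ and $\Delta\in(0,\infty]$, Algorithm 1 satisfies
$$\mathbb EY=x^*,\qquad \mathbb E|Y-x^*|^2\le C\min\{\Delta,1\}^2.$$
For fixed $\epsilon$, as $\Delta\to0$, we have uniformly over $\mathcal G_s$
$$\mathbb E|Y-x^*|^2=\frac{2\Delta^2}{\epsilon^2}\|J\phi(x^*)^{-1}\|_F^2+o(\Delta^2).\tag{10}$$

*Proof.* The map $x\mapsto x-\mu L^{-2}\phi(x)$ is a $q$-contraction that fixes $x^*$, and projection is nonexpansive. Minkowski's inequality gives
$$\big(\mathbb E|c-x^*|^2\big)^{1/2}\le q^{k_0}R+C\sum_{k<k_0}q^{k_0-1-k}\nu_k\le CN^{1/4}\bar\Delta.\tag{11}$$

Condition on $c$, and write $A=A(\phi(c+\cdot))$. By (2), $x^*=c-A\phi(c)$. By (1) and independence, $\hat A$ has mean $A$, is independent of $\zeta$, and satisfies
$$\mathbb E\big[\|\hat A-A\|_F^2\mid c\big]\le Cv(N,\Delta)/N\le C/N.$$
Now
$$Y-x^*=-A\zeta-(\hat A-A)(\phi(c)+\zeta).$$
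The two terms have mean zero and are uncorrelated. Hence $\mathbb EY=x^*$. Using $|\phi(c)|\le L|c-x^*|$ and (11), we obtain
$$\mathbb E|Y-x^*|^2=2\nu^2\,\mathbb E\|A\|_F^2+O(N^{-1/2}\bar\Delta^2).$$
Since $A$ is bounded and $\nu\le3\bar\Delta/\epsilon$, the first error bound follows.

As $\Delta\to0$, uniform continuity gives $\Delta_{i\ell}\to0$ for all $i,\ell$. By dominated convergence, $v(N,\Delta)\to1$ for each fixed $N$. The chosen $N$ therefore tends to infinity, and $\nu/\Delta\to1/\epsilon$. Since $N\le1/\Delta$, the bound (11) tends to zero.

The maps $\phi(c+\cdot)$ and $\phi(x^*+\cdot)$ differ by at most $L|c-x^*|$ everywhere. Uniform continuity of the function (1) and Proposition 2 give $\mathbb E\|A\|_F^2\to\|J\phi(x^*)^{-1}\|_F^2$, uniformly over the games. This proves (10). ∎

## VI. Privacy Analysis and Exact Equilibrium Play

**Theorem 2.** Under the hypotheses of Theorem 1, Algorithm 1 is $\epsilon$-DP.

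*Proof.* Suppose that $f_i$ changes. Given the earlier messages, only player $i$'s own noisy releases change in distribution, since relayed messages are copies. On $\{|x|\le R\}$ the $\ell_1$ sensitivity of $F_i$ is at most $\bar\Delta$.

A Laplace release costs its sensitivity divided by its noise parameter, and costs add under adaptive composition [2]. Step 1 costs at most $\sum_k\bar\Delta/\nu_k\le\epsilon_0$. Step 2 costs at most $\epsilon-2\epsilon_0$, and Step 3 at most $\epsilon_0$. ∎

The next result shows that, for $\epsilon\le1$, the leading term in (10) is within a factor $2.2\,d_m$ of optimal among unbiased algorithms whose output is determined by the messages.

**Proposition 3.** Let $s>1$, and fix $\epsilon>0$ and a game in $\mathcal G_s$ with $|F_i(0)|<K$ for all $i$. As $\Delta\to0$, every unbiased $\epsilon$-DP algorithm whose output is a function of $\mathcal O$ satisfies
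$$\mathbb E|Y-x^*|^2\ge(1-o(1))\frac{\Delta^2\|J\phi(x^*)^{-1}\|_F^2}{4d_m\sinh^2(\epsilon/2)}.$$

*Proof.* In block $i$, choose the coordinate vector $z_i$ that maximizes $|J\phi(x^*)^{-1}z_i|$. Consider the $2^m$ games obtained by adding $\Delta z_i$ to $F_i$ for some players $i$. They lie in $\mathcal G_s$ for small $\Delta$, and privacy makes their laws of $\mathcal O$ mutually absolutely continuous.

Let $\rho_i$ be the likelihood ratio for the shift of player $i$ alone. Lemma 1 gives $\mathbb E\rho_i=\mathbb E\rho_i\rho_j=1$ for $i\ne j$, so the variables $\rho_i-1$ are orthogonal. Since $e^{-\epsilon}\le\rho_i\le e^\epsilon$, each has variance at most $(e^\epsilon-1)(1-e^{-\epsilon})=4\sinh^2(\epsilon/2)$. Unbiasedness gives
$$\mathbb E[(Y-x^*)(\rho_i-1)]=-\Delta\,J\phi(x^*)^{-1}z_i+o(\Delta).$$
Apply Bessel's inequality and $\sum_i|J\phi(x^*)^{-1}z_i|^2\ge\|J\phi(x^*)^{-1}\|_F^2/d_m$. ∎

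To play a mixed equilibrium, one needs only a sample from it. We now show that the sample can have exactly the right law.

**Lemma 4.** Under Assumption 2, let $S$ be a real vector function with $\|S\|_{\mathcal G_s}<\infty$. For every $\epsilon>0$ there is an algorithm, $\epsilon$-DP for $\Delta=\infty$, that produces a public vector with mean $S$ and length always at most $C\|S\|_{\mathcal G_s}$.

*Proof.* Write $S=\sum_\ell\pi_\ell S_\ell\prod_ia_{i\ell}$ as in (1), and draw one public index $\ell\sim\pi$. Player $i$ broadcasts a random sign with mean $a_{i\ell}(F_i)\tanh(\epsilon/2)$. Its probabilities under any two costs differ by a factor of at most $e^\epsilon$. Output the product of the signs times $S_\ell\coth^m(\epsilon/2)$. ∎

**Theorem 3.** Let Assumptions 1 and 2 hold with $s>s^*$. Suppose that $x_i$ gives affine coordinates for a mixed strategy over $d_i+1$ pure strategies, and that every $x$ with $|x|\le R$ is completely mixed. For every $\epsilon>0$ there is an algorithm that, in every game of $\mathcal G_s$, outputs a pure profile whose law is exactly the product of the equilibrium strategies. It satisfies pure DP with a budget that is finite for $\Delta=\infty$ and tends to $\epsilon$ as $\Delta\to0$.

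*Proof.* Let $\Sigma$ be the simplex of laws on pure profiles, in affine coordinates centered at its barycenter. The desired law $S$ is a polynomial in $x^*$. Hence $\|S\|_{\mathcal G_s}<\infty$, by Proposition 2 and the algebra property.

The values of $S$ lie in a compact subset of the interior of $\Sigma$. Choose a compact convex set $\Sigma_1\subset\Sigma$ whose interior contains this subset and $0$, and whose distance $\eta$ from $\partial\Sigma$ is positive.

Fix a small $\theta>0$. Truncating the series for $S$ gives a polynomial $S_0$ in a finite vector $a$ of continuous one-player factors with values in $[-1,1]$, such that $\|S-S_0(a)\|_{\mathcal G_s}\le\theta$. For small $\theta$, the closure of $a(\mathcal G_s)$ lies in the open set $S_0^{-1}(\operatorname{int}\Sigma_1)$. Multiplying $S_0$ by a cutoff gives a smooth compactly supported $\Psi$ that equals $S_0$ on $a(\mathcal G_s)$ and takes all its values in $\Sigma_1$.

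The players broadcast $\hat a=a+\mathrm{Lap}(\nu')$. As a function of $a$, the mean $\mathbb E\Psi(\hat a)$ has Fourier transform $\hat\Psi(\xi)\prod_j(1+\nu'^2\xi_j^2)^{-1}$. This tends to $\hat\Psi$ in $L^1$ as $\nu'\to0$. By Lemma 2, we can fix $\nu'$ such that
$$\|S-\mathbb E\Psi(\hat a)\|_{\mathcal G_s}\le2\theta.$$

Estimate this difference by Lemma 4 with budget $\epsilon$. If $\theta$ was chosen small enough, the estimate always has length at most $\eta$. Adding it to $\Psi(\hat a)$ gives a random point of $\Sigma$ with mean $S$. Player 1 draws a pure profile from this point and broadcasts it. Its law is exactly $S$.

Releasing $\hat a$ costs at most the sum of the sensitivities of finitely many factors, divided by $\nu'$. This is finite for $\Delta=\infty$ and tends to zero with $\Delta$. ∎

**Remark 2.** Theorem 3 concerns the unconditional law of play. As in [7], the players are assumed to follow the algorithm. We make no claim about their incentives after they have seen the messages.

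## VII. Necessity of the Smoothness Condition

**Theorem 4.** Fix $0<\epsilon<\infty$ and $\Delta\in(0,\infty]$.

1. If $1\le s\le s^*$, no $\epsilon$-DP algorithm is unbiased on $\mathcal G_s$. Nor can such an algorithm sample the equilibrium exactly in the setting of Theorem 3.
2. If $1\le s<s^*$, every $(\epsilon,\delta)$-DP algorithm with bias at most $\beta$ and error at most $\sigma$, where $\sigma\ge1$, satisfies
$$\beta+\sigma\sqrt\delta\ \ge\ C^{-1}\sigma^{-s/(s^*-s)}.$$
3. Let $1<s<s^*$ and let Assumption 2 hold. The least bias of an $\epsilon$-DP algorithm with error at most $\sigma$ has order $\sigma^{-s/(s^*-s)}$ as $\sigma\to\infty$. The least worst-case mean-square error of an unbiased $(\epsilon,\delta)$-DP algorithm has order $\delta^{-(1-s/s^*)}$ as $\delta\to0$.

*Proof.* We construct games whose NE oscillates at frequency $\lambda$ with amplitude $\lambda^{-s}$. We then show that the mean output of a private algorithm can follow this oscillation only up to amplitude $\sigma\lambda^{-s^*}$. Throughout, $\sigma\ge1$.

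*Part I: A family of games.* Let $e_i$ be the unit vector of player $i$'s first coordinate. Player $i$ has a parameter $u_i=(b_i,v_i)\in\mathbb R^{d_i}\times\mathbb R^{D-d_i}$. Regard $v_i$ as a vector in $\mathbb R^D$ whose $i$th block is zero, and put $B=\sum_ie_iv_i^T$.

The base point $u^0$ has $b=0$, $v_2=\kappa e_1$, and $v_i=0$ for $i\ne2$. Let $U_i$ be the ball of radius $\kappa'\le\kappa$ around $u_i^0$. The small constants $\kappa$ and $\kappa'$ are fixed below.

For $g:\mathbb R\to\mathbb R$, let $\|g\|_s$ be the maximum of the supremum norms of $g,\dots,g^{(r)}$ and the $(s-r)$-Hölder constant of $g^{(r)}$. Fix a smooth compactly supported $\chi:\mathbb R\to\mathbb R$ with $\chi(t)=t$ on $[-1,1]$, applied coordinatewise. For smooth $g$ with $\|g\|_s\le\kappa$, define
$$\Theta(x)=x-g(\langle e_2,x\rangle)e_1,\qquad \phi_u(x)=\Theta(x)-b-B\chi(\Theta(x)).$$

Block $i$ of $\phi_u$ depends on $u$ only through $u_i$. It equals $x_i-b_i$ minus $e_i$ times a scalar function that depends on $x_i$ at most through its first coordinate. It is therefore a gradient in $x_i$.

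The map $\phi_u-\mathrm{id}$ has Hölder norm of order $s$ at most $C\kappa$. Since $\mu<1<K$, we can fix $\kappa$ so that all these games lie in $\mathcal G_s$.

Put $y(u)=(I-B)^{-1}b$ and $\eta(v)=(I-B)^{-T}e_2$. At the base point, $\eta=e_2+\kappa e_1$. Set $\kappa_1=\kappa$ and $\kappa_2=1$. Fix $\kappa'$ so small that the following hold on $\prod_iU_i$, for every admissible $g$:

- games that differ in one $u_i$ are adjacent;
- $|y(u)|\le1$ and $1/2\le\det(I-B)\le2$;
- $\langle e_i,\eta(v)\rangle/\kappa_i\in[0.9,1.1]$ for $i=1,2$.

Then $x^*=\Theta^{-1}(y(u))$. The first coordinate of the NE is
$$S(u)=\langle e_1,y(u)\rangle+g(\langle e_2,y(u)\rangle).$$

*Part II: The mean output.* Take $\rho_i$ from Lemma 1. Let $m_1(\mathcal O,u_1)$ be the conditional mean of $\langle e_1,Y\rangle$ given $\mathcal O$. Define
$$a_1=m_1\rho_1\mathbf 1_{\{\rho_1\le2e^\epsilon\}},\qquad a_i=\rho_i\mathbf 1_{\{\rho_i\le2e^\epsilon\}}\quad(i\ge2),$$
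and let $M(u)=\int\prod_ia_i(\mathcal O,u_i)\,d\mathbb P_{u^0}$. Then $|a_i|\le2e^\epsilon$ for $i\ge2$, and for every $u_1$,
$$\int a_1^2\,d\mathbb P_{u^0}\le2e^\epsilon\int m_1^2\rho_1\,d\mathbb P_{u^0}\le2e^\epsilon(\sigma+R)^2.\tag{12}$$

Let $E_i=\{\rho_i>2e^\epsilon\}$. Privacy gives $2e^\epsilon\mathbb P_{u^0}(E_i)\le e^\epsilon\mathbb P_{u^0}(E_i)+\delta$, so $\mathbb P_{u^0}(E_i)\le\delta$. Let $E$ be the union of the $E_i$ and a $\mathbb P_{u^0}$-null set that carries the singular part of $\mathbb P_u$. Changing the players one at a time gives $\mathbb P_u(E)\le2me^{m\epsilon}\delta$.

Since $M(u)=\mathbb E_u[\langle e_1,Y\rangle\mathbf 1_{E^c}]$, the Cauchy–Schwarz inequality yields
$$|S(u)-M(u)|\le\beta+C\sigma\sqrt\delta.\tag{13}$$

*Part III: An oscillatory estimate.* Fix smooth probability densities $p_i$ supported in $U_i$. For a function $G$ of $u$, put
$$\Lambda_\lambda(G)=\int e^{-\mathrm i\lambda\langle e_2,y(u)\rangle}\,G(u)\,\frac{\prod_ip_i(u_i)}{\det(I-B)}\,du.$$
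Thus $|\Lambda_\lambda(G)|\le2\sup|G|$. Let $\lambda_k=4^k\lambda$. We claim that for all $\lambda>0$ and all functions $a_i(u_i)$,
$$\sum_{k\ge0}\lambda_k^{s^*}\Big|\Lambda_{\lambda_k}\Big(\prod_ia_i\Big)\Big|\le C\|a_1\|_{L^2(U_1)}\|a_2\|_{L^2(U_2)}\prod_{i\ge3}\sup|a_i|.\tag{14}$$

Put $\alpha_i=a_ip_i$ and $\tilde\alpha_i(\xi,v_i)=\int e^{-\mathrm i\langle\xi,b_i\rangle}\alpha_i\,db_i$. Since $\langle e_2,y\rangle=\langle\eta(v),b\rangle$,
$$\Lambda_{\lambda_k}\Big(\prod_ia_i\Big)=\int\prod_i\tilde\alpha_i(\lambda_k\eta_i(v),v_i)\,\frac{dv}{\det(I-B)},$$
where $\eta_i$ is block $i$ of $\eta$.

Take a smooth $0\le\vartheta_0\le1$ that equals one on $[0.9,1.1]$ and is supported in $(1/2,2)$. For $i=1,2$, define $\alpha_{ik}$ by multiplying $\tilde\alpha_i$ by $\vartheta_0(\xi_1/(\kappa_i\lambda_k))$, where $\xi_1$ is the first coordinate of $\xi$. This is convolution in one variable with an integrable kernel, so $\alpha_{ik}\in L^1\cap L^2$. For $i\ge3$, put $\alpha_{ik}=\alpha_i$.

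By the choice of $\kappa'$, replacing each $\alpha_i$ by $\alpha_{ik}$ leaves the last integral unchanged. Return to the variables $(b,v)$ and substitute $b=(I-B)y$. The determinant cancels, and the integral over $v$ factorizes:
$$\Lambda_{\lambda_k}\Big(\prod_ia_i\Big)=\int e^{-\mathrm i\lambda_k\langle e_2,y\rangle}\prod_iG_{ik}(y)\,dy,$$
where
$$G_{ik}(y)=\int\alpha_{ik}\big(y_i-\langle v_i,y_{-i}\rangle e_i,\,v_i\big)\,dv_i.$$

For $i\ge3$ we have $|G_{ik}|\le C\sup|a_i|$. For $i=1,2$, the Fourier transform of $G_{ik}$ in $y_i$ is
$$\int\tilde\alpha_{ik}(\xi,v_i)\,e^{-\mathrm i\xi_1\langle v_i,y_{-i}\rangle}\,dv_i.$$
Plancherel's theorem in $y_i$ and in $y_{-i}$ gives
$$\|G_{ik}\|_{L^2}^2=C\iint|\xi_1|^{-(D-d_i)}|\tilde\alpha_{ik}|^2\,dv_i\,d\xi\le C\lambda_k^{-(D-d_i)}\|\alpha_{ik}\|_{L^2}^2.$$

By Cauchy–Schwarz in $y$, the $k$th term of (14) is at most $C\|\alpha_{1k}\|_{L^2}\|\alpha_{2k}\|_{L^2}\prod_{i\ge3}\sup|a_i|$. The multipliers for different $k$ have disjoint supports, so $\sum_k\|\alpha_{ik}\|_{L^2}^2\le\|\alpha_i\|_{L^2}^2$ for $i=1,2$. Cauchy–Schwarz in $k$ proves (14).

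Apply (14) for each $\mathcal O$ and integrate, using (12). This gives
$$\sum_{k\ge0}\lambda_k^{s^*}|\Lambda_{\lambda_k}(M)|\le C\sigma,\tag{15}$$
with $C$ independent of $g$, of $\lambda$ and of the algorithm.

*Part IV: The lower bounds.* The same substitution gives
$$\Lambda_\lambda(S)=\int e^{-\mathrm i\lambda\langle e_2,y\rangle}\big(\langle e_1,y\rangle+g(\langle e_2,y\rangle)\big)\,\bar p(y)\,dy.$$
Here $\bar p(y)=\prod_i\int p_i(y_i-\langle v_i,y_{-i}\rangle e_i,v_i)\,dv_i$ is smooth, compactly supported and independent of $g$, with $\int\bar p\ge1/2$.

Let $\psi=\sum_n\hat\psi(n)e^{\mathrm int}$ be a real trigonometric polynomial with $\|\psi\|_s\le1$. For $\lambda\ge1$, the function $g(t)=\kappa\lambda^{-s}\psi(\lambda t)$ is admissible. The Fourier transforms of $\bar p$ and $\langle e_1,y\rangle\bar p$ decay faster than any power. Hence, for each integer $n\ge1$,
$$\lambda^s\Lambda_{n\lambda}(S)\to\kappa\,\hat\psi(n)\int\bar p\qquad\text{as }\lambda\to\infty.\tag{16}$$

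Suppose $s<s^*$, and take $\psi$ to be a fixed small multiple of $\cos t$. By (13), (15) and (16), for all $\lambda\ge C$,
$$C^{-1}\lambda^{-s}\le\beta+\sigma\sqrt\delta+\sigma\lambda^{-s^*}.$$
Choose $\lambda=(C'\sigma)^{1/(s^*-s)}$ with $C'$ large. The last term is then at most half of the left side. This proves 2), and it rules out $\beta=\delta=0$.

Suppose $s=s^*$ and $\beta=\delta=0$. Then $M=S$. Applying (15) and (16) to finitely many $k$ shows that
$$\sum_{k\ge1}4^{ks}|\hat\psi(4^k)|\le C\sigma\|\psi\|_s\tag{17}$$
for every real trigonometric polynomial $\psi$. Two classical examples [19] contradict (17).

If $s$ is not an integer, the Weierstrass sums $\psi=\sum_{k=1}^n4^{-ks}\cos(4^kt)$ have $\|\psi\|_s$ bounded independently of $n$. The left side of (17) is $n/2$.

If $s$ is an integer, let $\psi$ be the mean-zero periodic solution of
$$\psi^{(s)}(t)=\operatorname{Im}\prod_{k=1}^n\Big(1+\frac{\mathrm i\cos(4^kt)}{\sqrt n}\Big).$$
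The right side is bounded by $(1+1/n)^{n/2}\le\sqrt e$. Signed sums of distinct powers of four are all distinct. So the right side has mean zero, and its coefficient at $4^k$ is $1/(2\sqrt n)$ for $1\le k\le n$. Thus $\|\psi\|_s\le C$, while the left side of (17) is $\sqrt n/2$.

No unbiased $\epsilon$-DP algorithm therefore exists for $s\le s^*$. An exact sampler would be one, because the coordinates of the sampled pure strategies are bounded and have mean $x^*$. This proves 1).

*Part V: The matching upper bounds.* Let $1<s<s^*$ and $h=2^{-n}h_0$. Summing (6) gives $\|\bar x_h\|_{\mathcal M}\le Ch^{s-s^*}$. By Lemma 4 and (4), there is an $\epsilon$-DP algorithm with error at most $Ch^{s-s^*}$ and bias at most $Ch^s$. This matches 2) with $\delta=0$.

Now add a public coin that succeeds with probability $\delta$. On success, the players disclose their maps $F_i$ and add $(x^*-\bar x_h)/\delta$ to the output. The resulting algorithm is unbiased and $(\epsilon,\delta)$-DP. Its mean-square error is at most $C(h^{2s-2s^*}+h^{2s}/\delta)$. Taking $h$ of order $\delta^{1/(2s^*)}$ gives $C\delta^{-(1-s/s^*)}$, which matches 2) with $\beta=0$. This proves 3). ∎

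## VIII. Conclusions

For unconstrained strongly monotone games with uniform Hölder bounds of order $s\ge1$, a finite pure-DP budget is compatible with zero bias and uniformly bounded mean-square error exactly when $s>D-(d_1+d_2)/2$. The threshold does not depend on the budget, on the size of the protected change, or on the strongly connected graph. It also governs exact sampling of uniformly completely mixed equilibria.

The results are information-theoretic. Our constants grow quickly with the number of players, the remainder in (10) is not quantified, and we do not claim that the series (1) can be sampled efficiently. Efficient implementations, and the threshold for constrained games, remain open.
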